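# Exact Shortest Paths in a Hybrid Network in Fewer Than $n^{1/7}$ Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact single-source shortest paths (SSSP) in the hybrid network model of Augustine, Hinnenthal, Kuhn, Scheideler and Schneider. Nodes communicate without limit along the edges of a connected graph, and each can also exchange $O(\log n)$ words per round with arbitrary nodes. For polynomially bounded integer weights, the best previous bound in terms of $n$ that we know of is $\tilde O(n^{1/3})$ rounds.

For every constant $\varepsilon>0$ we give a randomized algorithm that takes $O(n^{\kappa+\varepsilon})$ rounds with high probability, where $1/\kappa=4+2\sqrt2+1/(\omega-1)$ and $\omega$ is the matrix multiplication exponent. This is $O(n^{0.137})$ with schoolbook multiplication and $O(n^{0.1311})$ with $\omega\le 9/4$.

## 1 Introduction

Hybrid networks combine fast links between nearby devices with a slow infrastructure that connects everybody. Augustine et al. [1] proposed a model for such networks and explored it through shortest path problems. Two of these problems are now settled up to polylogarithmic factors. Exact all-pairs shortest paths takes $\tilde\Theta(\sqrt n)$ rounds [1, 2], and $(1+\varepsilon)$-approximate SSSP takes $\tilde O(1)$ rounds for constant $\varepsilon$ [4]. Exact SSSP remains open, and it is the subject of this paper.

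### 1.1 Hybrid Communication Model

We use the main variant of the model of [1]. The nodes have identifiers $1,\dots,n$ and work in synchronous rounds. The *local* edges form a connected graph $G$ with polynomially bounded integer weights, and they have unlimited capacity. Over *global* edges, a node can send and receive $O(\log n)$ words of $O(\log n)$ bits per round. Local computation is free.

### 1.2 Contributions

We reduce the round complexity of exact SSSP by a polynomial factor (Theorem 2.1).

| Reference | Rounds for exact SSSP |
|---|---|
| Augustine et al. [1] | $\tilde O(\sqrt{\mathsf{SPD}})$, which is $\tilde O(\sqrt n)$ in the worst case |
| Kuhn and Schneider [2] | $\tilde O(n^{2/5})$ |
| Censor-Hillel, Leitersdorf and Polosukhin [3] | $\tilde O(n^{1/3})$ |
| This paper, schoolbook matrix multiplication | $O(n^{0.137})$ |
| This paper, with $\omega\le9/4$ [22, 23] | $O(n^{0.1311})$ |

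Here $\mathsf{SPD}$ is the shortest-path diameter. Our bound depends only on $n$, so the algorithm of [1] remains faster when $\mathsf{SPD}$ is small. We make no attempt to limit local capacity or local computation.

### 1.3 Related Work

Skeletons go back to Ullman and Yannakakis [15], and helper nodes to [2]. Section 4 builds on the idea of [1] of spreading distances along locally known trees.

Section 5 proves a version of the square-root tradeoff for shortcuts and hopsets developed in [5, 6, 7]. It uses overlapping boundaries as in [7], and chains in the spirit of Kogan and Parter [10]. Ashvinkumar et al. [8] finish such a decomposition by matrix multiplication. Hoppenworth et al. [9] keep its small pieces implicit and charge their cost to newly reached nodes. Our *schemes* are a variant of their implicit hopsets.

Pruning a search with landmarks is classical [12], and reducing betweenness by sampling is due to Fineman [11]. We also use random delays [17], the logarithmic method [18], and memoryless random shifts [19]. The passage to exact distances adapts Klein and Subramanian [13] and Rozhoň et al. [14].

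The main additions here are the incremental pruning of Section 6, the recursion of Section 7.1, and their implementation with a bounded number of global messages per node.

## 2 Overview

### 2.1 Preliminaries and Problem Definitions

In the SSSP problem, every node $v$ must learn its distance $d(s,v)$ from a source $s$. We write $d_T$ for the distance over paths with at most $T$ arcs.

Fix a small constant $\delta>0$, to be chosen last, and let $g=\lceil n^\delta\rceil$. The notation $\hat O(\cdot)$ hides factors $n^{o(1)}$, which may depend on all constants. The exponent in $g^{O(1)}$ never depends on $\delta$.

A *geometric* variable $Y$ satisfies $\Pr[Y\ge j]=2^{-j}$ for $j\ge0$. All guarantees hold with high probability (w.h.p.), and union bounds over polynomially many events are implicit.

### 2.2 Upper Bound for Exact SSSP

It suffices to grow balls with an $n^{o(1)}$ error in the radius. We do this recursively on *regions* of the graph. The size of a region is the number of its *skeleton* nodes, which are sampled at rate about $1/T$. We track both the time of a procedure and its *load*, the total number of global operations of a node. There are three tools.

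- **Small regions.** After $\tilde O(T)$ rounds of preparation, regions of size about $T^{1/(\omega-1)}$ can be searched with $n^{o(1)}$ time and load.
- **Slicing.** A search in a region of size $a^2k$ reduces to about $a$ consecutive searches in a fixed family of regions of size $k$.
- **Pruning.** After searches from about $b$ landmarks, a search in a region of size $bk$ can be confined to parts that behave like regions of size $k$.

The landmark searches are reused by all $a$ consecutive searches, and they are themselves accelerated by pruning. Together the last two tools gain a factor $a^2b$ in size. One branch of the recursion pays $a$ in time and the other pays $b$ in load. With suitable choices of $a$ and $b$, time $T$ buys a factor of almost $T^{3+2\sqrt2}$.

**Theorem 2.1.** *For every constant $\varepsilon>0$, there is a randomized algorithm in the model of Section 1.1 that solves SSSP exactly in $O(n^{\kappa+\varepsilon})$ rounds w.h.p., where*
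$$\kappa=\frac1{4+2\sqrt2+\frac1{\omega-1}}.$$
*The weights may be any polynomially bounded nonnegative integers, and they may differ in the two directions of an edge.*

## 3 Basic Tools

Until Section 7.2 we fix a parameter $T<n$ and a digraph whose arcs join neighbors in $G$. Its weights $w$ are positive, polynomially bounded integers, and $d$ is its distance function. All radii are polynomially bounded rationals with polynomially bounded denominators.

### 3.1 Time and Load

An *operation* reads or writes a word of a shared memory, or sends or receives one word. Concurrent writes keep the minimum. Each skeleton node will have $T$ *helpers*, and letting each of them perform one operation counts as one operation of that node.

In a *step*, every node may use its local edges freely and perform $\hat O(1)$ operations. The *time* of a procedure is its number of steps. Its *load* is the maximum total number of operations of a node.

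**Lemma 3.1.** *In $\tilde O(T)$ rounds we can establish the following.*

1. *Every node knows the digraph within $10T$ hops in $G$.*
2. *There are $O(n\log n/T)$ skeleton nodes. Each pair at finite distance has a fixed shortest path with a skeleton node among any $T$ consecutive nodes.*
3. *Each skeleton node $x$ has $T$ helpers that know $d_T(x,\cdot)$.*

*Afterwards a step can be simulated in $\hat O(1)$ rounds.*

*Proof.* Item 1 is flooding. For item 2, sample nodes with probability $\Theta(\log n/T)$.

For item 3, use Luby's algorithm [21] to find a maximal set of centers that are pairwise more than $2T$ hops apart. Assign every node to a nearest center. Each cluster has at least $T$ nodes, and they are pairwise within $4T$ hops. A cluster with $m$ nodes contains $O(m\log n/T)$ skeleton nodes. So it can supply their helpers with each node serving $O(\log n)$ times.

Ranade [16] emulates a step of an $n$-processor CRCW PRAM with polynomial memory on a butterfly in $O(\log n)$ time w.h.p. The global network can host a butterfly. Minimum writes and message delivery reduce to sorting on the PRAM. ∎

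We use standard PRAM routines without comment. The nodes of a set can number themselves, agree on a short name for the set, or be woken along a broadcast tree. Each routine costs a participant $\tilde O(1)$ operations per word involved.

Procedures on different node sets can share their steps if every node lies in $\hat O(1)$ of the sets. For larger overlap we use random delays.

**Lemma 3.2.** *Any $q$ non-interacting executions, each with time $D$ and load $X$, can be run together with time $O(D+qX)$ and load $\tilde O(qX)$.*

*Proof.* Delay each by an independent uniform number of steps from $\{1,\dots,qX\}$. The work of a node in a given step is a sum of independent terms, each $\hat O(1)$, with total expectation at most 1. A Chernoff bound shows that it is $\hat O(1)$. ∎

These ways of combining procedures are nested only to constant depth.

### 3.2 Regions, Solvers and Rulers

A *region* assigns each node a *multiplier* $\mu(v)$, which is a polynomially bounded power of two or $\infty$. Its *members* are the nodes with finite multiplier. Its *size* is the number of skeleton members. It defines weights $w_\mu(u,v)=\max(\mu(u),\mu(v))\,w(u,v)$, distances $d_\mu$, and balls $B_\mu(F,r)=\{v:d_\mu(F,v)\le r\}$.

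- A region is *$r$-convex* if the following holds for every $m$. Whenever both ends of a walk $P$ have multiplier at most $m$ and $m\,w(P)\le10r$, all nodes of $P$ have multiplier at most $2m$.
- A node $z$ is *$R$-between* $u$ and $v$ if $d_\mu(u,z)\le R$ and $d_\mu(z,v)\le R$. A region is *$(K,R)$-thin* if at most $K$ skeleton nodes are $R$-between any two members.

Both properties are preserved when the radius decreases or all arcs are reversed.

A *search* of radius $r$ takes a set $F$ of members and returns a set $F'$ with
$$B_\mu(F,r)\subseteq F'\subseteq B_\mu(F,\hat O(r)).$$
The hidden factor is its *stretch*. For $r<1$ a search simply returns $F$. A *session* is a sequence of polynomially many searches in which each input contains the previous output. The nodes given or found so far in a session are *active*.

A *solver* performs a setup and then supports any number of separate sessions, in either direction of the arcs. Only members and their helpers perform operations, and all durations are fixed in advance. The *load* of a solver bounds the load of its setup and the total load of any one session.

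**Definition 3.3.** A *$(K,X,D)$-solver* comes with an integer $\Gamma=n^{o(1)}$. For every $r$, it is a solver of radius $r$ on every $r$-convex, $(K,\Gamma r)$-thin region. Its load is at most $X$, and its setup and each search take time at most $D$.

A *ruler of scale $r$* is an integer function $\ell$ on the members such that
$$\ell(v)\le \ell(u)+\lceil d_\mu(u,v)/r\rceil\quad\text{for all }u,v.$$
A *backward ruler* is a ruler for the reversed arcs, or equivalently the negative of a ruler. Minima and maxima of rulers are rulers.

**Lemma 3.4.** *Given a solver of radius $\rho\le r$, a set $F$ and a cap $M$, one session of $O(Mr/\rho)$ searches computes a ruler $\ell$ of scale $r$ with*
$$\min\{M,\,d_\mu(F,v)/(\alpha r)\}\le \ell(v)\le\min\{M,\lceil d_\mu(F,v)/r\rceil\}.$$
*Here $\alpha=n^{o(1)}$ is an integer at least 2, called the distortion.*

*Proof.* Activate $F$ at tick 0. In each tick, search from the active set. Also activate the head of every arc whose tail has been active for $\lceil w_\mu/\rho\rceil$ ticks. Let $t(v)$ be the activation tick of $v$. Then $d_\mu(F,v)\le\hat O(\rho)\,t(v)$.

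Split a path greedily into maximal parts of length at most $\rho$, each but the last followed by one arc. A part and its arc have total length $x>\rho$ and take at most $3x/\rho$ ticks. Hence $t(v)\le t(u)+3d_\mu(u,v)/\rho+1$.

Put $\sigma=4\lceil r/\rho\rceil$, run for $M\sigma$ ticks, and let $\ell=\min(M,\lceil t/\sigma\rceil)$. For $x>0$ we have $3x/\rho+1\le\sigma\lceil x/r\rceil$, which gives the claim. ∎

For a node $x$, let $\mathrm{out}_x$ be this ruler for $F=\{x\}$, and let $\mathrm{in}_x$ be the corresponding backward ruler.

A *box* is a list of constraints $f\le\theta$ or $f\ge\theta$, where each $f$ is a ruler or backward ruler of scale $r$. Let $e(v)\ge0$ be the largest amount by which $v$ violates a constraint. Fix an integer $L=\Theta(\log n)$ with $L\ge20\log_2(20r)$ for all radii in use. The region of the box is
$$\mu'(v)=\max\big(\mu(v),2^{\lceil e(v)/20\rceil}\big)\ \text{ if } e(v)\le L,\qquad \mu'(v)=\infty\ \text{ otherwise.}$$
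Thus its members violate each constraint by at most $L$. On its *core* $\{v:e(v)=0\}$ we have $\mu'=\mu$.

**Lemma 3.5.** *If $\mu$ is $r$-convex, so is $\mu'$.*

*Proof.* Let $P$ be a nontrivial walk from $u$ to $v$ with $\mu'(u),\mu'(v)\le m$ and $m\,w(P)\le10r$. Then $\mu\le2m$ on $P$, so $w_\mu(P)\le20r$. Every $z\in P$ therefore has $e(z)\le\max(e(u),e(v))+20$. It follows that $2^{\lceil e(z)/20\rceil}\le2m\le20r$, and hence $e(z)\le L$ and $\mu'(z)\le2m$. ∎

## 4 Searching Small Regions

Fix a constant $\omega'>\omega$ and put $k_0=T^{1/(\omega'-1)}\le T$. Block recursion multiplies two $k\times k$ Boolean matrices on $k^{\omega'}$ PRAM processors in polylogarithmic time.

**Lemma 4.1.** *Every $r$-convex region of size at most $k_0$ has a solver of radius $r$ whose setup time, search time and load are $\hat O(1)$.*

*Proof.* We describe the forward direction. The solver uses local phases and table phases.

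*Spreading.* Fix a power of two $m$. Let
$$A=\{v:\mu(v)\le m\},\qquad \rho=5r/m,\qquad \hat w=w+2r/(mT),$$
and let $\hat d$ be the $\hat w$-distance in the whole digraph. Convexity gives:

(a) A walk between nodes of $A$ of $\hat w$-length at most $2\rho$ has all multipliers at most $2m$.

Paths of $\hat w$-length at most $2\rho$ have at most $5T$ arcs. For each $u$, fix a canonical shortest-path tree on $\{z:\hat d(u,z)\le2\rho\}$ and a heavy-path decomposition of it. Every node of this tree can compute both.

Suppose that members carry labels. The procedure $\mathtt{Spread}(U,\beta)$ lets each source $u\in U$ *offer* the value $\hat d(u,z)-\beta$ to the nodes $z$ of its tree. Sources are compared by offer and then by identifier.

1. Each source holds itself. Any other member holds the best source it has heard of whose offer is strictly below its label.
2. For $O(\log^2n)$ iterations, a node that holds $u$ announces $u$ to its neighbors. It also announces $u$ to the nodes $1,2,4,\dots$ positions further down its heavy path in the tree of $u$.
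3. At the end, each label is lowered to the offer held, if that is smaller.

Global announcements are first combined in shared memory. Only the best one for each recipient is delivered, and only if it is below the recipient's label. So only sources and nodes whose label drops perform operations, $\tilde O(1)$ each.

If $u$ is the best source for $z$, it is also the best source for every node on its tree path to $z$. That path consists of $O(\log n)$ light arcs and $O(\log^2n)$ jumps along heavy paths. Hence:

(b) If $u$ is the best source for $z$, and every node after $u$ on this path is a member whose label exceeds the offer of $u$, then $z$ receives that offer.

*Local phases.* Let $c(z)=\hat d(z,A)$ and $Z=\{z:\hat d(A,z)+c(z)\le2\rho\}$. In the setup, run $\mathtt{Spread}(A,0)$ backwards from infinite labels. By (a) and (b), this gives values $c'\ge c$ with equality on $Z$.

A session starts with the labels $\rho-c'(z)$. A local phase spreads from those active nodes of $A$ that have not been sources before. It uses $\beta=\rho Y/H$, where $Y$ is a fresh geometric variable and $H=\Theta(\log n)$ bounds all such variables w.h.p. A node of $A$ becomes active when its label falls below $\rho$.

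We claim that on $Z$ the label always equals
$$\Lambda(z)=\min\Big(\rho-c(z),\ \min_u\big(\hat d(u,z)-\beta_u\big)\Big),$$
where $u$ ranges over the sources so far and $\beta_u$ is the shift used with $u$. An offer below $\rho-c(z)$ implies $z\in Z$, so labels outside $Z$ never change. Moreover, $\Lambda(z)\le\Lambda(z')+\hat d(z',z)$. So if the best new offer beats $\Lambda$ at $z$, the same source beats $\Lambda$ along its whole tree path to $z$. That path then lies in $Z$, and (b) proves the claim by induction.

Consequently, after a phase, every $v\in A$ within $\hat d$-distance less than $\rho$ of a source is active. Every node activated by the phase is within $\hat d$-distance $2\rho$ of a source, and hence within $d_\mu$-distance $20r$ by (a).

The label of $z$ drops in a phase exactly when $Y$ reaches a threshold that is determined before $Y$ is drawn. Given a drop, with probability at least $1/2$ it is a drop by at least $\rho/H$. Labels that drop stay in $[-\rho,\rho]$. So each label drops $O(\log n)$ times in a session.

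*Table phases.* In the setup, the helpers form a matrix on the skeleton members. Its entries are $\max(\mu(x),\mu(y))\,d_T(x,y)$, with values above $2r$ replaced by $\infty$. By convexity, $d_\mu(x,y)$ is at most twice the entry.

We approximate the min-plus closure within a factor 4 by $\lceil\log_2n\rceil$ squarings, rounding up to powers of $1+1/\log_2n$ each time (cf. [20]). A squaring takes $\tilde O(1)$ Boolean products. For $k\le k_0$ skeleton members there are $kT\ge k^{\omega'}$ helpers, so the time and load are $\tilde O(1)$.

In a table phase, each active skeleton member that has not yet done so scans its row with its helpers. It activates the nodes whose estimate is at most $8r$. Notifications are combined as above.

*Searching.* Consider a path of $w_\mu$-length at most $r$. Cut it at every node whose multiplier is smaller than all earlier ones, or smaller than all later ones. This gives $O(\log n)$ parts.

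Let a part have ends $u,v$, and put $m=2\max(\mu(u),\mu(v))$. Each of its arcs has an end with multiplier at least $m/2$, so $d(u,v)\le2r/m$. By convexity, the fixed shortest path from $u$ to $v$ has all multipliers at most $m$.

Any subpath of it with at most $T$ arcs has $\hat w$-length at most $4r/m<\rho$. The subpath between its first and last skeleton nodes has closure value at most $2r$. So a local phase, a table phase and another local phase lead from $u$ to $v$. A search runs this sequence $O(\log n)$ times, with local phases for all $O(\log n)$ values of $m$. ∎

## 5 Slicing

A *scheme* for a region $\mu$ and radius $r$, with *tick* $\eta\le r$, has two components.

- *Cells* are $\eta$-convex regions $\mu'\ge\mu$. Each node is a member of $\hat O(1)$ cells.
- *Shortcuts* are pairs $(u,v)$ with an integer delay $t\ge1$ and $d_\mu(u,v)\le\hat O(t\eta)$. Each is stored at one of its ends, and a node stores $\hat O(g^2)$ of them.

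A *move* is a shortcut, an arc with delay $\lceil w_\mu/\eta\rceil$, or a pair with $d_{\mu'}(u,v)\le\eta$ in some cell, with delay 1. We require that any $u,v$ with $d_\mu(u,v)\le r$ be joined by moves of total delay $\hat O(r/\eta)$.

Schemes compose. Suppose every cell has a scheme of radius $\eta$ and tick $\eta'$, where $\eta/\eta'$ is an integer. Substituting these schemes and rescaling the outer delays gives a scheme for $\mu$ with tick $\eta'$.

**Lemma 5.1.** *Suppose the cells of a scheme have solvers of radius $\eta$, already set up, with search time $D$ and load $X$. Then $\mu$ supports sessions of radius $r$ with search time $\hat O((r/\eta)(D+g^2))$ and load $\hat O(X+g^2)$.*

*Proof.* A search runs a clock for $\hat O(r/\eta)$ ticks, with its input active at tick 0. In each tick every cell searches from its active members, and every arc or shortcut whose delay has expired fires. This executes all required moves and advances by at most $\hat O(\eta)$ per tick.

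Each cell sees one session during a session of $\mu$. Arcs use only local edges, and a shortcut needs to fire only once per session. Shortcuts stored at their tails notify the head through combined writes. Those stored at their heads are triggered along a broadcast tree. ∎

### 5.1 From Thin Regions to Small Cells

**Lemma 5.2.** *For each distortion $\alpha=n^{o(1)}$ there is $\Gamma=n^{o(1)}$ with the following property. Let $\mu$ be $r$-convex and $(K,\Gamma r)$-thin. From $\hat O(1)$ rulers of scale $r$, with caps $\hat O(1)$ and distortion $\alpha$, we obtain a scheme with tick $r$ whose cells have size at most $K$.*

*Proof.* Put
$$\psi=2^{\lceil\sqrt{\log n\log\alpha}\rceil},\qquad J=\lfloor\log_\psi n\rfloor+1,\qquad t_i=(L+1)(4\alpha^2)^i.$$
Let $\Gamma$ and all caps equal $t_J=n^{o(1)}$.

For each $0\le e<J$, draw $O(\psi\log n)$ samples of the members at rate $\psi^{-e-1}$. For a sample $S$, a bit position $p$ and $\sigma\in\{0,1\}$, let $\ell_{p,\sigma}$ be the ruler from those nodes of $S$ whose identifier has bit $\sigma$ at position $p$. For $x\in S$ and $0\le i<J$, define the constraints
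$$\ell_{p,x_p}\le t_i+1,\qquad \ell_{p,1-x_p}\ge3\alpha t_i\qquad\text{for all }p.\tag{1}$$

Suppose $v$ violates these by at most $L$. The first constraint gives some $y\in S$ with $d_\mu(y,v)\le2\alpha t_ir$. Then $\ell_{p,y_p}(v)\le2\alpha t_i<3\alpha t_i-L$ for all $p$, so $y=x$. Thus $d_\mu(x,v)\le\Gamma r$. Also, for given $S$, $i$ and $v$, at most one $x$ qualifies.

Define backward constraints in the same way. A cell is the box formed by one forward system (1), for a node $x$, and one backward system, for a node $x'$. Its members are $\Gamma r$-between $x$ and $x'$, so its size is at most $K$. Each node lies in $\hat O(1)$ cells.

It remains to cover paths. Let $n_i(v)=|\{y:d_\mu(y,v)\le t_ir\}|$. For every $v$ there are $i,e<J$ with
$$\lfloor\log_\psi n_i(v)\rfloor=\lfloor\log_\psi n_{i+1}(v)\rfloor=e.$$
The *type* of $v$ consists of one such pair and one for the backward direction.

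Take a path of length at most $r$. Repeatedly cut off the piece from its first node to the last node of the same type. This gives at most $J^4$ pieces, joined by arcs of delay 1.

Consider a piece from $q$ to $q'$ with forward type $(i,e)$. With probability at least $1/(4\psi)$, a sample of rate $\psi^{-e-1}$ contains exactly one node $x$ with $d_\mu(x,q')\le t_{i+1}r$, and this node has $d_\mu(x,q)\le t_ir$. Then every $v$ on the piece has $d_\mu(x,v)\le(t_i+1)r$. Every other sampled $y$ has $d_\mu(y,v)>(t_{i+1}-1)r\ge3\alpha^2t_ir$. So the piece satisfies (1).

W.h.p. some sample succeeds, and likewise backwards. Each piece therefore lies in the core of a cell and is a single move. ∎

### 5.2 From Small Regions to Thinner Cells

**Lemma 5.3.** *Let $\mu$ be $r$-convex and of size at most $K$. Let $\eta=r/g$, and let $\Gamma=n^{o(1)}$ be an integer. From $\tilde O(g^2)$ rulers of scale $\eta$ with caps $\hat O(g)$, and $g^{O(1)}$ further time and load, we obtain a scheme with tick $\eta$ whose cells are $(K/g^2,\Gamma\eta)$-thin.*

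*Proof.* Put $B=2\Gamma+2L+2$, $\psi=2^{\lceil\sqrt{\log n}\rceil}$ and $M=4gB\psi^2$.

*Landmarks.* Sample skeleton members with probability $\min(1,\Theta(g^2\log n/K))$. This gives $O(g^2\log n)$ landmarks. Compute $\mathrm{in}_x$ and $\mathrm{out}_x$ with cap $M$ for each of them.

W.h.p., any two members with more than $K/g^2$ skeleton nodes $\Gamma\eta$-between them have a landmark $\Gamma\eta$-between them. For thinness it therefore suffices that no cell has members $u,v$ for which some landmark $x$ satisfies
$$\mathrm{in}_x(u)\le\Gamma\quad\text{and}\quad\mathrm{out}_x(v)\le\Gamma.\tag{2}$$

*Chains and heights.* All members learn the values $\Delta(x,y)=\min_v(\mathrm{out}_x(v)+\mathrm{in}_y(v))$. The *cost* of a sequence of landmarks is the sum of $\Delta$ over consecutive pairs. Write $y\Rightarrow x$ if a sequence of cost at most $2gB$ leads from $y$ to $x$, including the case $y=x$. Since $2gB<M$, this implies $d_\mu(y,x)\le\hat O(r)$.

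A *chain* is a sequence of $g$ distinct landmarks of cost at most $2gB$. Take a canonical maximal family of disjoint chains. It has $O(g\log n)$ chains. Call the other landmarks *free*.

For free $y$, let $h_y$ be the maximum of $(j-1)B-\text{cost}$ over sequences of $j\ge1$ distinct free landmarks that end in $y$. A maximizer has cost at most $(j-1)B$. If $j\ge g$, one of its $\lfloor j/g\rfloor\ge j/(2g)$ disjoint runs of $g$ landmarks would be a further chain. Hence $j<g$ and $0\le h_y\le gB$.

For free $x$ and $y$, either $y$ occurs in the maximizer for $x$, or it can be appended to it. Therefore
$$y\Rightarrow x\qquad\text{or}\qquad h_y\ge h_x+B-\Delta(x,y).\tag{3}$$

*Shortcuts.* Add $(u,y)$ if $\mathrm{in}_y(u)<M$, add $(y,x)$ if $y\Rightarrow x$, and add $(x,v)$ if $\mathrm{out}_x(v)<M$. All have delay $g$.

*Cells.* With $x$ and $y$ ranging over the free landmarks, define
$$\mathrm{lo}(v)=\max\big(-B,\ \max_x(h_x-\mathrm{out}_x(v))\big),\qquad \mathrm{hi}(v)=\min_y(h_y+\mathrm{in}_y(v)).$$
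Both are backward rulers. A cell chooses an integer $t$ and imposes
$$t-1\le\mathrm{lo}\le t,\qquad \mathrm{hi}\ge t-1+B.\tag{4}$$
If there are no free landmarks, (4) is omitted.

For a chain $x_1,\dots,x_g$ and a *gap* $j\in\{0,\dots,g\}$, let
$$O_j=\min_{i>j}\mathrm{out}_{x_i},\qquad I_j=\min_{i\le j}\mathrm{in}_{x_i},$$
where empty minima equal $M$. Arrange the gaps in a balanced binary search tree. Independently for each chain, draw a uniform integer $\theta\in(M/4,M/2]$. A cell chooses one gap $j$ in every chain and imposes
$$\begin{aligned}&O_j\ge\theta,\quad I_j\ge\theta;\\
&O_{j'}\le\theta,\quad I_{j'}\ge M-g&&\text{for each ancestor }j'<j;\\
&I_{j'}\le\theta,\quad O_{j'}\ge M-g&&\text{for each ancestor }j'>j.\end{aligned}\tag{5}$$
We repeat the choice of thresholds $O(\log n)$ times and keep all nonempty cells.

*Thinness.* For a free landmark, (2) gives $\mathrm{hi}(u)-\mathrm{lo}(v)\le2\Gamma$. But members of a cell have $\mathrm{hi}(u)-\mathrm{lo}(v)\ge B-1-2L>2\Gamma$. For a landmark on a chain, the first line of (5) excludes (2), because $\theta-L>\Gamma$.

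*Overlap.* Fix a node $z$. At most $2L+2$ values of $t$ admit it as a member.

In the tree of a chain, walk from the root as follows. Go right at $j$ if $I_j(z)>3M/4\ge O_j(z)$, go left if $O_j(z)>3M/4\ge I_j(z)$, and stop otherwise. This walk does not depend on $\theta$, and it visits every gap whose constraints admit $z$. So $O(\log n)$ gaps admit $z$.

If two gaps admit $z$, call the chain *ambiguous*. At the higher of the two, $O_j(z)$ or $I_j(z)$ is within $L$ of $\theta$. A chain is thus ambiguous with probability $O(L\log n/M)$, and the expected number of ambiguous chains is at most $1/\psi$.

By independence, $i$ or more chains are ambiguous with probability at most $\psi^{-i}$. So w.h.p. there are $O(\sqrt{\log n})$ of them, and $z$ lies in $(\log n)^{O(\sqrt{\log n})}=\hat O(1)$ cells.

*Covering paths.* Fix a shortest path $P$ of length at most $r$. If three of the above shortcuts join its ends, we are done. Otherwise, since $P$ has length at most $g\eta$:

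(c) There are no $u,v\in P$ and $y\Rightarrow x$ with $\mathrm{in}_y(u)<M-g$ and $\mathrm{out}_x(v)<M-g$.

Split $P$ greedily into at most $g+1$ *segments* of length at most $\eta$, joined by arcs. Let $f$ be a ruler with values in an interval of length $M'$, and let $u_i$ be the first node of segment $i$. On every segment but the last,
$$f(u_{i+1})-\lceil d_\mu(u_i,u_{i+1})/\eta\rceil\le f\le f(u_i)+1.$$
By telescoping, the sum of $\max f-\min f$ over all segments is $O(M'+g)$. The same holds for backward rulers.

We first arrange (4). Every $v\in P$ has $\mathrm{hi}(v)\ge\mathrm{lo}(v)+B$. Otherwise there are free $x,y$ with $h_y+\mathrm{in}_y(v)<h_x-\mathrm{out}_x(v)+B$. Then $y\Rightarrow x$ by (3), while $\mathrm{in}_y(v)+\mathrm{out}_x(v)<(g+1)B$. This contradicts (c).

Cut each segment before every node at which $\mathrm{lo}$ exceeds all its earlier values on that segment. Since $\mathrm{lo}$ falls by at most 1 within a segment, each piece satisfies (4) for some $t$. This takes $O(gB)$ cuts.

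We next arrange (5) for a chain. Let $j^*$ be the largest $i$ such that $\mathrm{out}_{x_i}<M-g$ somewhere on $P$, or 0 if there is none. By (c), all of $P$ satisfies $I_j\ge M-g$ for $j\le j^*$, and $O_j\ge M-g$ for $j\ge j^*$.

To each proper ancestor $j$ of $j^*$ attach a *test* $f$, namely $O_j$ if $j<j^*$ and $I_j$ otherwise. One cut per segment ensures that each piece has $f\ge\theta$ throughout or $f\le\theta$ throughout. For $O_j$, cut before the first value below $\theta$. For $I_j$, cut after the last such value.

The cut is needed only if $\min f<\theta\le\max f$ on the segment. By the telescoping bound, a test causes $O(1)$ cuts in expectation on all of $P$. For each piece, take the first gap on the way from the root to $j^*$ whose test is at least $\theta$ throughout, or $j^*$ if there is none. The piece satisfies (5) for this gap.

There are $O(g\log^2n)$ tests. By Markov's inequality, w.h.p. some repetition splits $P$ into $\hat O(g)$ pieces, each in the core of a cell. The arcs between the pieces have total delay $\hat O(g)$. ∎

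### 5.3 Iterating the Construction

The last two lemmas need rulers in the region being decomposed. We obtain them from a scheme for a smaller radius.

**Lemma 5.4.** *Suppose that, for every $\eta$, every $\eta$-convex region of size at most $k$ has a solver of radius $\eta$ with setup time $D'$, search time $D$ and load $X$. Then for $1\le a\le n$ there is an*
$$\big(a^2k,\ g^{O(1)}X,\ g^{O(1)}(D'+aD)\big)\text{-solver}.$$

*Proof.* Round $a$ up to a power of $g$. For $g^j\le a$ we define two procedures on $r$-convex regions. $\mathtt{Small}_j$ handles regions of size at most $g^{2j}k$, and $\mathtt{Thin}_j$ handles $(g^{2j}k,\Gamma_jr)$-thin regions.

Each returns a scheme with tick $r/g^j$ whose cells have size at most $k$ and are set up. For $r<1$ the scheme is empty. Otherwise:

- $\mathtt{Small}_0(\mu,r)$ takes $\mu$ as its only cell.
- $\mathtt{Small}_j(\mu,r)$, for $j\ge1$, first calls $\mathtt{Small}_j(\mu,r/g)$. It uses the result to compute the rulers for Lemma 5.3, with $\Gamma=\Gamma_{j-1}$. It then calls $\mathtt{Thin}_{j-1}$ with radius $r/g$ on the cells and composes the schemes.
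- $\mathtt{Thin}_j(\mu,r)$ first calls $\mathtt{Thin}_j(\mu,r/g)$. It uses the result to compute the rulers for Lemma 5.2. It then calls $\mathtt{Small}_j$ with radius $r$ on the cells and composes the schemes.

Both $j$ and $\log_gr$ are bounded by constants. Treating simultaneous calls on a family of cells as one call, the recursion tree has constant size. Hence all overlaps and stretches are $n^{o(1)}$. The stretch of $\mathtt{Thin}_j$ does not depend on $\Gamma_j$, so $\Gamma_0,\Gamma_1,\dots$ can be fixed in this order.

Each call runs $\hat O(g^3)$ searches on a scheme that is already built, using Lemmas 3.4 and 5.1. These searches trigger no further calls of the two procedures. The costs of the calls therefore add up, and the exponent of $g$ is an absolute constant. Lemma 5.1 turns the final scheme into the required solver. ∎

## 6 Pruning

**Lemma 6.1.** *Let $b\ge1$. Suppose there are a $(k,X_1,D_1)$-solver and a $(k,X_2,D_2)$-solver with $X_1,X_2,D_1,D_2\ge b^2$. Then every $r$-convex region of size at most $bk$ has a solver of radius $r$ with setup time $\hat O(gD_1+bX_1)$, search time $\hat O(D_2)$ and load $\hat O(bX_1+X_2)$.*

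*Proof.* Let $\Gamma$ be large enough for both given solvers. Sample skeleton members with probability $\min(1,\Theta(\log n/k))$, obtaining $\tilde O(b)$ landmarks. As before, a region $\mu'\ge\mu$ is $(k,\Gamma r)$-thin if no landmark is $\Gamma r$-between two of its members in $\mu$.

Let $H=O(\log^2n)$ bound $(2L+1)Y$ w.h.p. for geometric $Y$. Put $\theta=\Gamma+L+H+1$ and $M=\theta+2$. Assume for now that all landmarks have rulers $\mathrm{in}_x$ and $\mathrm{out}_x$ of scale $r$ and cap $M$. We show how to run a session using either given solver, say one with load $X$ and time $D$.

*Epochs and blocks.* At the start of a search with input $F$, we *mark* each landmark $x$ with $\mathrm{in}_x(u)\le\theta$ for some $u\in F$. A new *epoch* begins with the first search and with every search that marks a new landmark. There are $\tilde O(b)$ epochs.

At the start of epoch $e$, we draw a fresh geometric $Y_e$. All members are woken, read the marks, and compute
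$$O_e=\min_{x\text{ marked}}\mathrm{out}_x,\qquad I_e=\min_{x\text{ unmarked}}\mathrm{in}_x,\qquad J_e=I_e+(2L+1)Y_e.$$
Empty minima equal $M$. As $e$ grows, $O_e$ can only decrease and $I_e$ can only increase.

The *block* of a dyadic interval $(e_1,e_2]$ of epochs is the box
$$O_{e_2}\ge\theta,\qquad\max_{e_1<e\le e_2}J_e\ge\theta,\qquad\max_{e\le e_1}J_e\le\theta.\tag{6}$$
The last constraint is omitted if $e_1=0$. In epoch $e$, the *current* blocks are those of the $O(\log n)$ intervals in the binary decomposition of $(0,e]$. Only the last of them is new.

Members of a block have $O_{e_2}\ge\theta-L>\Gamma$ and $I_{e_2}\ge\theta-L-H>\Gamma$. So neither a marked nor an unmarked landmark is $\Gamma r$-between two of them. Each block is therefore $(k,\Gamma r)$-thin, and it is $r$-convex by Lemma 3.5.

A search now proceeds as follows.

1. Update the marks. If an epoch begins, set up the given solver on the new block.
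2. Activate every $v$ with $O_e(v)\le\theta$.
3. Process the current blocks from newest to oldest. In each, search from its active members. Then activate the heads of all arcs that have an active tail and $w_\mu\le r$.

*Correctness.* Every activated node is within distance $\hat O(r)$ of $F$. Conversely, let $P$ be a path of length at most $r$ from $u\in F$ to $v$. If $O_e<\theta$ somewhere on $P$, then step 2 activates $v$. So assume $O_e\ge\theta$ on $P$. Then $P$ satisfies the first constraint of every current block.

Each unmarked $x$ has $\mathrm{in}_x(u)>\theta$. Hence $J_e\ge I_e\ge\theta$ on $P$.

Number the current blocks $1,\dots,p$ from oldest to newest. Let $\Phi_i$ be the maximum of $J_{e'}$ over the epochs of the first $i$ blocks. For $1\le i<p$, let $P_i$ be the possibly empty suffix of $P$ that starts at the first node with $\Phi_i>\theta$. Put $P_0=\emptyset$ and $P_p=P$. These suffixes are nested.

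We claim that the piece $P_i\setminus P_{i-1}$ lies in the core of block $i$. The third constraint of (6) holds by definition. For $i=p$, the second holds because $J_e\ge\theta$. For $i<p$, the maximum over the epochs of block $i$ exceeds $\theta$ at the first node of the piece. It is a backward ruler, so it stays at least $\theta$ on the piece.

Step 3 thus traverses the pieces in order and reaches $v$.

*Cost of a session.* Fix a node $z$. Call an epoch a *hit* if $J_e(z)\ge\theta-L$, and an *overshoot* if $J_e(z)>\theta+L$. Given the past, a hit is an overshoot with probability at least $1/2$. So w.h.p. there are $O(\log n)$ hits up to the first overshoot.

By (6), the interval of any block containing $z$ includes a hit, and no overshoot precedes that interval. The interval therefore includes one of these $O(\log n)$ hits. Hence $z$ belongs to $O(\log^2n)$ blocks in the whole session.

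Each block sees one setup and one session. Writing and reading marks costs $\tilde O(b)$ time per search and $\tilde O(b^2)$ load in total. The session therefore has load $\hat O(X)$ and search time $\hat O(D)$.

*Setup.* We compute the landmark rulers for the scales $\dots,r/g^2,r/g,r$ in increasing order, starting below 1. There are constantly many scales.

By Lemma 3.4, a ruler of scale $r'$ needs one session of $\hat O(g)$ searches of radius $r'/g$. We run this session as above, with the rulers of scale $r'/g$ and the **first** solver. It has time $\hat O(gD_1)$ and load $\hat O(X_1)$.

Lemma 3.2 runs all $\tilde O(b)$ sessions of a scale in time $\hat O(gD_1+bX_1)$ with load $\hat O(bX_1)$. The stretch grows by a factor $n^{o(1)}$ per scale. After the setup, sessions use the **second** solver. ∎

Lemmas 5.4 and 6.1 combine into the rule that drives the recursion.

**Corollary 6.2.** *Under the assumptions of Lemma 6.1, for $1\le a\le n$ there is an*
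$$\big(a^2bk,\ \ g^{O(1)}(bX_1+X_2),\ \ g^{O(1)}(D_1+bX_1+aD_2)\big)\text{-solver}.$$

## 7 Single-Source Shortest Paths

### 7.1 The Recursive Algorithm

**Lemma 7.1.** *Fix $4\le\zeta<3+2\sqrt2$ and $0<\epsilon<1$. There is a constant $C$, independent of $\delta$, such that for every $y\in[-\epsilon,1]$ there is a*
$$\big(k_0n^{\zeta y},\ n^{y+3\epsilon}g^C,\ n^{y+3\epsilon}g^C\big)\text{-solver}.$$

*Proof.* Define $c_0=0$, $c_1=1$ and $c_{j+1}=(\zeta-1)c_j-\zeta c_{j-1}$. The characteristic polynomial has discriminant $\zeta^2-6\zeta+1<0$. So $c_j$ is a positive multiple of $\zeta^{j/2}\sin(j\varphi)$ for some $\varphi\in(0,\pi)$, and the sequence cannot increase forever.

Let $m$ be the first index with $c_{m+1}\le c_m$. Raise $c_{m+1}$ to $c_m$, and rescale the sequence so that $c_m=\epsilon$. Then $0=c_0<c_1<\dots<c_m=c_{m+1}=\epsilon$, and
$$c_j+c_{j+1}\ge\zeta(c_j-c_{j-1})\qquad(1\le j\le m).\tag{7}$$

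We use induction on $\lceil y/c_1\rceil$ and suppress factors $g^{O(1)}$. For $y\le0$, apply Lemma 4.1 and then Lemma 5.4 with $a=1$.

For $y>0$, put
$$\tau=n^{y+3\epsilon},\qquad q_j=n^{c_j},\qquad K_j=k_0n^{\zeta(y-c_j)}.$$
For $j=m,m-1,\dots,1$ we construct a $(K_{j-1},\tau/q_j,\tau)$-solver. We apply Corollary 6.2 with $a=q_j$ and $b=q_{j+1}/q_j$ to the following two solvers.

- The second solver is the $(K_j,\tau/q_j,\tau/q_j)$-solver that the induction hypothesis gives for $y-c_j$.
- The first solver is the $(K_j,\tau/q_{j+1},\tau)$-solver constructed for $j+1$. For $j=m$ we use the second solver here as well.

All loads and times involved are at least $n^{2\epsilon}\ge b^2$, so the corollary applies. The resulting load is $O(\tau/q_j)$ and the resulting time is $O(\tau)$. By (7), the first parameter is
$$a^2bK_j=q_jq_{j+1}K_j\ge K_{j-1}.$$
The case $j=1$ proves the claim for $y$. The recursion depth depends only on $\zeta$ and $\epsilon$, and hence so does $C$. ∎

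### 7.2 From Rulers to Exact Distances

In this section all rulers are for the region $\mu\equiv1$ in various digraphs on the network. Let $\alpha=n^{o(1)}$ be a common bound on their distortion.

**Lemma 7.2.** *Consider a strongly connected digraph with positive, polynomially bounded integer weights. From $O(\log n)$ rulers with cap at most $g$, computed in its subgraphs, we obtain an integer function $\pi\ge0$ such that*
$$\pi(s)=0,\qquad \pi(v)-\pi(u)\le w(u,v)\ \text{ on all arcs},\qquad \pi(v)\ge d(s,v)/\beta-1,$$
*where $\beta=n^{o(1)}$.*

*Proof.* We first refine a ruler $\ell$ of scale $r$ into one of scale $r'=r/(9\alpha g)$. Call $\ell(v)$ the *level* of $v$. Let $F$ be the set of heads of arcs of weight at most $r/3$ that lead to a higher level. In the subgraph of arcs within levels, compute a ruler $f$ from $F$ with scale $r'$ and cap $g$. We claim that $\ell'=g\ell+f$ is a ruler of scale $r'$.

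Let $P$ be a shortest path from $u$ to $v$, of length $x$. If $x>r/3$, then
$$\ell'(v)-\ell'(u)\le g(x/r+2)\le x/r'.$$

Otherwise let $j$ be the highest level on $P$, so that $j\le\ell(u)+1$. If $j=\ell(u)+1$, then $f(u)=g$. Indeed, $f(u)<g$ would give a walk of length at most $r$ from a level below $\ell(u)$, through $F$ and $u$, to level $j$. This contradicts the ruler property of $\ell$. In either case $\ell'(u)\ge gj$.

If $\ell(v)<j$, then $\ell'(v)\le gj\le\ell'(u)$. If $\ell(v)=j$, take the longest suffix of $P$ within level $j$. If it is all of $P$, the ruler property of $f$ applies. Otherwise it starts in $F$, and $\ell'(v)\le gj+\lceil x/r'\rceil$. This proves the claim.

Now let $R\ge1$ be a power of two, at most the largest possible distance. Start with the ruler from $\{s\}$ of scale $R$ and cap 3. Refine it $t$ times, where $t$ is a constant with $g^t\ge R$ for all such $R$. The final ruler $\ell$ has scale $r_t=R/(9\alpha g)^t\le1$.

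If $d(s,v)\ge3\alpha R$, the difference $\ell(v)-\ell(s)$ starts at 3. A refinement turns a difference $z$ into at least $g(z-1)$, so the final difference is at least $g^t+2$. Put
$$\pi_R(v)=\max\big(0,\lfloor r_t(\ell(v)-\ell(s))/2\rfloor\big).$$
This satisfies the arc inequality, because $w+r_t\le2w$. It is at least $R/(2(9\alpha)^t)-1$ whenever $d(s,v)\ge3\alpha R$. Finally take $\pi=\max_R\pi_R$ and $\beta=12\alpha(9\alpha)^t$. ∎

*Proof of Theorem 2.1.* Let $w$ and $d$ now denote the input weights and distances, and put $w_1=n^2w+1$. Given $w_j$, compute $\pi_j$ by Lemma 7.2 and set
$$w_{j+1}(u,v)=w_j(u,v)+\pi_j(u)-\pi_j(v)+1\ge1.$$
The corresponding distances satisfy $d^{(j+1)}(s,v)\le(1-1/\beta)\,d^{(j)}(s,v)+n$. After $J=O(\beta\log n)$ iterations they are at most $\beta n+1$.

With $\Pi=\sum_{j\le J}\pi_j$ we have
$$n^2d(s,v)\le d^{(J+1)}(s,v)+\Pi(v)\le n^2d(s,v)+(J+1)n.$$
The same inequality at earlier iterations keeps all weights polynomially bounded. It also gives $|\Pi(v)-n^2d(s,v)|\le n^{1+o(1)}$. So each node obtains $d(s,v)$ by rounding $\Pi(v)/n^2$ to the nearest integer.

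It remains to compute the $n^{o(1)}$ rulers. Choose $y$ with
$$y\Big(1+\frac1{\omega'-1}+\zeta\Big)=1+\epsilon,$$
and let $T=\lceil n^y\rceil$. For each ruler, apply Lemma 3.1 to its digraph. The skeleton has $O(n\log n/T)\le k_0n^{\zeta y}$ nodes. So the region $\mu\equiv1$ is convex and $(k_0n^{\zeta y},R)$-thin at every radius $R$.

By Lemmas 7.1 and 3.4, the ruler takes one setup and $O(g)$ searches. In total the algorithm needs $n^{y+3\epsilon}g^{O(1)}$ rounds.

As $\omega'\to\omega$, $\zeta\to3+2\sqrt2$ and $\epsilon\to0$, the exponent $y+3\epsilon$ tends to $\kappa$. Fix these constants so that $y+3\epsilon\le\kappa+\varepsilon/2$. Then choose $\delta$ so small that the factor $g^{O(1)}$ is $O(n^{\varepsilon/2})$. ∎

Schoolbook multiplication corresponds to the exponent 3 in place of $\omega$ and gives $\kappa<0.1365$. The bound $\omega\le9/4$, which holds for integer matrices [22, 23], gives $\kappa<0.1311$.
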